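# LARGE DEVIATIONS FOR REFLECTED DIFFUSIONS IN NONCONVEX LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a bounded Lipschitz domain. We consider the small noise diffusion in $G$ with a continuous drift, a nondegenerate Lipschitz covariance, and conormal reflection (normal reflection when the noise is isotropic). A sample path large deviations principle is proved when every boundary point is either Clarke regular or tame in the sense of o-minimal geometry. This covers Lipschitz polyhedra and semialgebraic Lipschitz domains with arbitrary reentrant corners, as well as convex and $C^1$ domains. In the action functional, the squared distance to the normal cone is replaced by a spectral quantity, given at a conical point by a Robin problem on the tangent cone. At a vertex of a polyhedron in $R^3$ this quantity need not come from any set of reflection directions. In the plane the principle is proved for every bounded Lipschitz domain, with an explicit action. In each dimension $d\ge3$ there is a bounded Lipschitz domain in which it fails.

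## 1. Introduction

This paper studies the small noise behavior of a diffusion confined to a bounded domain $G\subset R^d$ whose boundary may have reentrant edges, saddle shaped vertices, or only Lipschitz regularity. The process is

$$dX^\varepsilon=b(X^\varepsilon)\,dt+\sqrt\varepsilon\,\sigma(X^\varepsilon)\,dW-a(X^\varepsilon)n(X^\varepsilon)\,d\ell ,\tag{1.1}$$

where $a=\sigma\sigma'$, $n$ is the outward normal, and $\ell$ increases only on $\partial G$.

Smooth domains were treated by Anderson and Orey [1] and by Doss and Priouret [10]; see also Kobylanski [19]. Dupuis [12] treated arbitrary convex sets, and outlined an extension to piecewise smooth domains with convex corners. Dupuis and Ishii [14] studied oblique reflection in convex polyhedra. For $a=I$ the action functional of [12] can be written

$$\tfrac12\int_0^T \operatorname{dist}\big(b(\phi)-\dot\phi,\,N(\phi)\big)^2\,dt,\tag{1.2}$$

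where $N$ is the normal cone. It is the least action of a free path that the Skorokhod problem reflects into $\phi$.

At a reentrant corner the Skorokhod problem has no continuous solution map, and the sample path results with a drift that are known to us exclude such corners. Without a drift, short time asymptotics are known in far greater generality [17], [21]. It is the drift, pressing the process against the boundary, that makes the fine geometry matter.

Our results are as follows, stated here for $a=I$. For a Lipschitz cone $K$ and a vector $v$, let

$$\mu_K(v)=\inf\Big\{\tfrac12\int_K|\nabla u-vu|^2:\ u\in H^1(K),\ \int_Ku^2=1\Big\}.\tag{1.3}$$

Then $2\mu_K(v)-|v|^2$ is the bottom of the spectrum of $-\Delta$ in $K$ with the boundary condition $\partial_nu=(v\cdot n)u$. We define a local version $\mu(x,v)$ at every point of a Lipschitz domain, and prove four statements.

1. If every boundary point is Clarke regular or tame, the large deviations principle holds with action $\int_0^T\mu(\phi,b(\phi)-\dot\phi)\,dt$ (Theorem 3.1). The drift need not be a gradient.
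2. The function $\mu(x,\cdot)$ vanishes exactly on the limiting normal cone, which need not be convex (Theorem 4.1). At a polyhedral vertex in $R^3$ it can be strictly less than half the squared distance to that cone. No choice of $N$ then makes (1.2) correct for all drifts (Theorem 6.1).
3. If $d=2$, the principle holds in every bounded Lipschitz domain (Theorem 5.1). On a rough boundary the action can be linear in the speed at low speeds.
4. If $d\ge3$, the principle fails in some bounded Lipschitz domain (Theorem 6.2). In $R^3$ one exceptional boundary point suffices.

Several earlier ideas are used or have counterparts here. For queueing models with discontinuous statistics, Dupuis and Ellis [13] obtained a large deviations principle by subadditivity, and Ignatiouk-Robert [18] expressed local rates through spectral quantities. Large deviations for a drift that is discontinuous across a hyperplane were obtained in [3]. The role of tangent cones in Robin problems with a large parameter was established by Levitin and Parnovski [20] and by Bruneau and Popoff [4]. Our upper bound uses the exponential weights of Davies [7] and the IMS localization formula [6]. Our lower bound uses the action of a flow of densities, as in stochastic mechanics [5].

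Section 2 gives the assumptions and defines $\mu$. Section 3 proves the main theorem, apart from properties of $\mu$ that are established in section 4. Section 5 treats planar domains, and section 6 contains the counterexamples and some comments.

## 2. Assumptions, definitions and the local eigenvalue

The following hold throughout.

(i) The drift $b$ is bounded and continuous on $R^d$. The matrix $a$ is bounded, Lipschitz and uniformly positive definite.

(ii) $G\subset R^d$, $d\ge2$, is bounded, open and connected. Near each boundary point, in suitable orthonormal coordinates $z=(\bar z,z_d)$, it has the form $\{z_d>f(\bar z)\}$ with $f$ Lipschitz.

We write $\langle v,w\rangle_x=v\cdot a(x)^{-1}w$, and $|v|_x$ for the corresponding norm. The norm of $L^2(G)$ is $\|\cdot\|$. Constants $C,c>0$ may change from line to line and do not depend on $\varepsilon\le1$. We often write $X$ for $X^\varepsilon$.

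### The process

Let $P^0_x$ be the law of the diffusion on $\bar G$ associated with the Dirichlet form $\frac\varepsilon2\int_G\nabla u\cdot a\nabla u$ on $H^1(G)$. It can be started at every point, and it solves (1.1) with drift $\frac\varepsilon2\operatorname{div}a$ [2], [16]. Let $P_x$ be obtained by adding the drift $b$ through Girsanov's theorem. This is the process we study. Removing the term $\frac\varepsilon2\operatorname{div}a$ changes none of the results, since the corresponding density and its inverse have all moments bounded in $\varepsilon$.

We use three standard facts. First, for $\varepsilon t\le1$ the transition density under $P^0$ satisfies [23]

$$C^{-1}(\varepsilon t)^{-d/2}e^{-C|x-y|^2/\varepsilon t}\le p_t(x,y)\le C(\varepsilon t)^{-d/2}e^{-|x-y|^2/C\varepsilon t}.\tag{2.1}$$

Second, if $\Phi\ge0$ depends on the path up to time $t$, the Schwarz inequality gives

$$E_x\Phi\le e^{Ct/\varepsilon}(E^0_x\Phi^2)^{1/2},\qquad E^0_x\Phi\le e^{Ct/\varepsilon}(E_x\Phi^2)^{1/2}.\tag{2.2}$$

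Third, for bounded Borel $H$, the operators $g\mapsto E_\cdot[e^{-\int_0^tH(X)ds/\varepsilon}g(X(t))]$ form the analytic semigroup on $L^2(G)$ associated with the form

$$\mathcal E(u,g)=\frac\varepsilon2\int_G\nabla u\cdot a\nabla g-\int_G(b\cdot\nabla u)g+\frac1\varepsilon\int_GHug\tag{2.3}$$

on $H^1(G)$; see [15].

From (2.1), (2.2) and the strong Markov property we obtain, for $t,\delta>0$ and $y\in\bar G$, uniformly in $z\in\bar G$ as $\varepsilon\to0$,

$$P_z\Big\{\sup_{s\le t}|X(s)-z|\ge\delta\Big\}\le C\exp\big[(Ct-\delta^2/Ct)/\varepsilon\big],\tag{2.4}$$

$$-\varepsilon\log P_z\{|X(t)-y|<\delta\}\le C(t+|z-y|^2/t)+o(1).\tag{2.5}$$

In particular, (2.4) implies exponential tightness in $C([0,T];\bar G)$.

### Regular points and tame points

For $x\in\bar G$, let $\hat N(x)$ be the set of $\nu$ such that $\nu\cdot(y-x)\le o(|y-x|)$ for $y\in\bar G$. The *limiting normal cone* $N(x)$ consists of the limits of sequences $\nu_k\in\hat N(x_k)$ with $x_k\to x$. Its closed convex hull is the Clarke cone $N^c(x)$; see [22]. The unit normal $n(y)$ exists at almost every boundary point and belongs to $\hat N(y)$. Hence its limit points as $y\to x$ belong to $N(x)$.

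The point $x$ is *regular* if $\hat N(x)=N(x)$, in which case the three cones agree. Interior points are regular. So are all boundary points of convex domains and of $C^1$ domains.

A boundary point is *tame* if, after a local $C^2$ change of coordinates, $G$ is the region above the graph of a Lipschitz function definable in some o-minimal structure on the real field. The reader may substitute "semialgebraic" for "definable". All boundary points of a polyhedral, semialgebraic or subanalytic Lipschitz domain are tame, and tameness is preserved by $C^2$ diffeomorphisms. We need the following facts [11].

- Sets described from definable sets by first order formulas are definable.
- A definable subset of $R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.
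- A definable set has a finite decomposition into $C^2$ cells, on each of which a given definable map is $C^2$.

### The function $\mu$

For a bounded vector field $V$ and $u\in H^1(G)$, put

$$Q_\varepsilon(u;V)=\tfrac12\int_G|\varepsilon a(z)\nabla u(z)-V(z)u(z)|_z^2\,dz .$$

Let $\lambda_\varepsilon(x,r;V)$ be the infimum of $Q_\varepsilon(u;V)$ over those $u$ with $\|u\|=1$ that vanish outside a compact subset of the open ball $B(x,r)$. For $x\in\bar G$ and a constant vector $v$, define

$$\mu(x,v)=\lim_{r\downarrow0}\ \liminf_{\varepsilon\to0}\ \lambda_\varepsilon(x,r;v).\tag{2.6}$$

The trace inequality and the triangle inequality give

$$\varepsilon^2\|\nabla u\|^2+\varepsilon\int_{\partial G}u^2\le C\big(Q_\varepsilon(u;V)+\|u\|^2\big),\tag{2.7}$$

$$|Q_\varepsilon(u;V)^{1/2}-Q_\varepsilon(u;V_1)^{1/2}|\le C\|(V-V_1)u\|.\tag{2.8}$$

It follows that $\mu$ is jointly lower semicontinuous. It also follows that (2.6) is unchanged if $a$ is frozen at $a(x)$, or if $v$ is replaced by a continuous field equal to $v$ at $x$.

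Under a $C^2$ change of coordinates, transform $a$ and $V$ as tensors and $u^2$ as a density. The Jacobian then changes $V$ in $Q_\varepsilon$ by $O(\varepsilon)$, so $\mu$ is invariant. In arguments at a single point $x$ we may therefore assume $a(x)=I$, after a linear change of variables.

If $a(x)=I$ and $G$ agrees near $x$ with a cone $x+K$, scaling shows that $\mu(x,v)=\mu_K(v)$.

**Lemma 2.1.** *There is $C_0$, depending only on $a$ and $d$, such that for $R\ge1$ and $u\in H^1(G)$,*

$$Q_\varepsilon(u;V)\ge\int_G\big(\lambda_\varepsilon(z,2R\varepsilon;V)-C_0R^{-2}\big)u(z)^2\,dz .$$

**Proof.** Take $\chi\in C_c^\infty(B(0,1))$ with $\int\chi^2=1$, and put $\chi_y(z)=(R\varepsilon)^{-d/2}\chi((z-y)/R\varepsilon)$. Since $\int\chi_y^2\,dy=1$ and $\int\chi_y\nabla\chi_y\,dy=0$,

$$\int Q_\varepsilon(\chi_yu;V)\,dy=Q_\varepsilon(u;V)+\frac{\varepsilon^2}2\iint(\nabla\chi_y\cdot a\nabla\chi_y)u^2\,dz\,dy\le Q_\varepsilon(u;V)+C_0R^{-2}\|u\|^2 .$$

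If $\chi_y(z)\ne0$ then $B(y,R\varepsilon)\subset B(z,2R\varepsilon)$. Hence $Q_\varepsilon(\chi_yu;V)\ge\int\lambda_\varepsilon(z,2R\varepsilon;V)\chi_y^2u^2\,dz$. Now integrate in $y$. Q.E.D.

## 3. Large deviations for reflected diffusions

For a path $\phi\in H^1[0,T]$ with values in $\bar G$ and $\phi(0)=x$, let

$$S_x(T,\phi)=\int_0^T\mu\big(\phi(t),\,b(\phi(t))-\dot\phi(t)\big)\,dt .$$

For all other paths let $S_x(T,\phi)=\infty$.

**Theorem 3.1.** *Assume (i) and (ii), and suppose that every point of $\partial G$ is regular or tame. Then $X^\varepsilon$ satisfies a large deviations principle with action functional $S_x(T,\cdot)$. That is, the level sets of $S_x(T,\cdot)$ are compact, and for Borel $A\subset C([0,T];\bar G)$ and $x_\varepsilon\to x$ in $\bar G$,*

$$-\inf_{A^\circ}S_x(T,\cdot)\le\liminf_{\varepsilon\to0}\varepsilon\log P_{x_\varepsilon}\{X^\varepsilon\in A\}\le\limsup_{\varepsilon\to0}\varepsilon\log P_{x_\varepsilon}\{X^\varepsilon\in A\}\le-\inf_{\bar A}S_x(T,\cdot).$$

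The proof uses Theorem 4.1, whose proof is independent of this section. We begin with three lemmas that hold in every Lipschitz domain. They also hold when $\varepsilon$ is restricted to a sequence, provided all limits, including (2.6), are taken along that sequence.

Fix a continuous path $\phi$ in $\bar G$, and define

$$J(s,t)=\lim_{\delta\downarrow0}\liminf_{\varepsilon\to0}\Big(-\varepsilon\log\sup_zP_z\{|X(r)-\phi(s+r)|<\delta\text{ for }0\le r\le t-s\}\Big),$$

$$c_t(x,y)=\lim_{\delta\downarrow0}\limsup_{\varepsilon\to0,\ z\to x}\big(-\varepsilon\log P_z\{|X(t)-y|<\delta\}\big).$$

Both are nonnegative. By the Markov property $J$ is superadditive over adjacent intervals. By the Markov property and (2.5),

$$c_{s+t}(x,z)\le c_s(x,y)+c_t(y,z),\qquad c_t(x,y)\le C(t+|x-y|^2/t).\tag{3.1}$$

**Lemma 3.1.** *Let $L\ge0$ be measurable on $[0,T]$.*

*(a) If $\phi\notin H^1$, then $J(0,T)=\infty$. If*

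$$\liminf_{\tau\downarrow0}\tau^{-1}J(t,t+\tau)\ge L(t)\tag{3.2}$$

*for a.e. $t$, then $J(0,T)\ge\int_0^TL$.*

*(b) If $\phi\in H^1$ and*

$$\limsup_{\tau\downarrow0}\tau^{-1}c_\tau(\phi(t),\phi(t+\tau))\le L(t)\tag{3.3}$$

*for a.e. $t$, then for $\delta>0$ and $x_\varepsilon\to\phi(0)$,*

$$\liminf_{\varepsilon\to0}\varepsilon\log P_{x_\varepsilon}\Big\{\sup_{t\le T}|X(t)-\phi(t)|<\delta\Big\}\ge-\int_0^TL .$$

**Proof.** By (2.4), $J(s,t)\ge|\phi(t)-\phi(s)|^2/C(t-s)-C(t-s)$. Summing over partitions proves the first assertion. If $J(0,T)<\infty$, the function $J(0,\cdot)$ is nondecreasing, and by superadditivity its derivative is at least $L$ a.e. This proves (a).

For (b), fix $s$ and put $g(t)=c_{t-s}(\phi(s),\phi(t))$, with $g(s)=0$. By (3.1), $g(t)-C\int_s^t(1+|\dot\phi|^2)$ is nonincreasing, and $\dot g\le L$ a.e. Hence $g(t)\le\int_s^tL$.

Let $t_i=iT/m$. Choose radii around the points $\phi(t_i)$ successively, starting from the last, and use the definition of $c$. This gives

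$$\liminf_{\varepsilon\to0}\varepsilon\log P_{x_\varepsilon}\{|X(t_i)-\phi(t_i)|<\delta/3\text{ for all }i\}\ge-\int_0^TL .$$

For large $m$, the oscillation of $\phi$ on each $[t_i,t_{i+1}]$ is less than $\delta/3$. By (2.4), the probability that $X$ moves a distance $\delta/3$ from $X(t_i)$ during one of these intervals is then of smaller exponential order. Q.E.D.

Suppose that for every $\phi\in H^1$ both (3.2) and (3.3) hold a.e., with $L$ the integrand of a proposed action. Lemma 3.1 then identifies the upper and lower exponential rates of small balls. Together with exponential tightness, this gives the large deviations principle and the compactness of level sets [9; Theorem 4.1.11, Lemma 1.2.18].

We shall verify (3.3) in the following form. Let $x=\phi(t)$ and $\beta=\dot\phi(t)$. It suffices that, for every $\eta>0$ and all small $\tau$, there be $\tau_1\in[\tau,(1+\eta)\tau]$ with

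$$\limsup_{\varepsilon\to0,\ z\to x}\big(-\varepsilon\log P_z\{|X(\tau_1)-x-\tau\beta|<\eta\tau\}\big)\le(L(t)+\eta)\tau .\tag{3.4}$$

Indeed, by (2.5), the additional cost of being near $\phi(t+(1+2\eta)\tau)$ at time $(1+2\eta)\tau$ is at most $C(1+|\beta|^2)\eta\tau$.

**Lemma 3.2.** *Let $U$ be an open neighborhood of $\phi([s,t])$, and let $R\ge1$. Let the functions $F_\varepsilon$ be uniformly Lipschitz. Suppose that there is a constant $\alpha$ such that, for small $\varepsilon$ and a.e. $z\in U\cap G$,*

$$\tfrac12|a\nabla F_\varepsilon+b|_z^2-\lambda_\varepsilon(z,2R\varepsilon;b)+C_0R^{-2}\le\alpha.\tag{3.5}$$

*Then*

$$J(s,t)\ge\liminf_{\varepsilon\to0}\big[F_\varepsilon(\phi(t))-F_\varepsilon(\phi(s))\big]-\alpha(t-s).$$

*In particular, if $\phi(t)=x$ and $\dot\phi(t)=\beta$, then*

$$\liminf_{\tau\downarrow0}\tau^{-1}J(t,t+\tau)\ge\tfrac12|\beta|_x^2-\langle\beta,b(x)\rangle_x+\mu(x,b(x)).\tag{3.6}$$

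**Proof.** Let $H=\alpha$ on $U$. Off $U$, let $H$ be a constant larger than the left side of (3.5). Define

$$T_rg(z)=E_z\Big[\exp\frac1\varepsilon\Big(F_\varepsilon(X(r))-F_\varepsilon(z)-\int_0^rH(X)\Big)\,g(X(r))\Big].$$

By (2.3), the quadratic form of this semigroup is

$$\mathcal E(e^{F_\varepsilon/\varepsilon}u,e^{-F_\varepsilon/\varepsilon}u)=\frac1\varepsilon\Big[Q_\varepsilon(u;b)+\int_G\big(H-\tfrac12|a\nabla F_\varepsilon+b|_z^2\big)u^2\Big].$$

This is nonnegative by Lemma 2.1. Hence $\|T_r1\|\le\|1\|$.

For small $\kappa>0$, let $h(z)$ be the probability, starting from $z$, of following $\phi$ within distance $\delta$ over $[s+\kappa,t]$. For small $\delta$ such paths stay in $U$, so

$$\|h\|\le C\exp\Big(-\frac1\varepsilon\big[F_\varepsilon(\phi(t))-F_\varepsilon(\phi(s+\kappa))-C\delta-\alpha(t-s-\kappa)\big]\Big).$$

By (2.1) and (2.2), $\sup_zE_zh(X(\kappa))\le Ce^{C\kappa/\varepsilon}(\varepsilon\kappa)^{-d/4}\|h\|$. Let $\varepsilon$, $\delta$ and $\kappa$ tend to zero in that order.

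For (3.6), take $F_\varepsilon(z)=\langle\beta-b(x),z\rangle_x$ and $\alpha=\frac12|\beta|_x^2-\mu(x,b(x))+\eta$. Then (3.5) holds if $R$ is large and $U$ is a small ball about $x$. Q.E.D.

A *flow* on $[0,t]$ is a pair $(u_s,V_s)$, with $u$ Lipschitz on $[0,t]\times\bar G$ and $V$ bounded and measurable, such that $\|u_s\|=1$ and

$$\frac d{ds}\int_Gu_s^2g=\int_Gu_s^2\,V_s\cdot\nabla g\qquad\text{for all }g\in H^1(G).$$

**Lemma 3.3.** *Let a flow on $[0,t]$ be given for each small $\varepsilon$. Suppose that the supports of $u_0$ and $u_t$ shrink to $x$ and $y$, that $u_0^2\le C\varepsilon^{-d}$, and that*

$$\limsup_{\varepsilon\to0}\int_0^tQ_\varepsilon(u_s;b-V_s)\,ds\le M.$$

*Then $c_{t+\kappa}(x,y)\le M+C\kappa$ for every $\kappa>0$, where the last constant does not depend on the flows.*

**Proof.** Let $h_s(z)=P_z\{|X(t-s)-y|<\delta\}$ and $g_s=\log(h_s+\rho)$, where $\rho>0$. Test the backward equation for $h_s$ with $u_s^2/(h_s+\rho)$. For a.e. $s<t$ we obtain

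$$\frac d{ds}\int_Gu_s^2g_s=\int_Gu_s\nabla g_s\cdot\big(\varepsilon a\nabla u_s-(b-V_s)u_s\big)-\frac\varepsilon2\int_Gu_s^2\,\nabla g_s\cdot a\nabla g_s\le\frac1\varepsilon Q_\varepsilon(u_s;b-V_s).$$

For small $\varepsilon$, $g_t\ge0$ on the support of $u_t$. Integrating and letting $\rho\to0$ gives

$$\int_Gu_0^2\,(-\varepsilon\log h_0)\le M+o(1).$$

The integrand is nonnegative. So for $\eta>0$, the part $\Gamma$ of the support of $u_0$ on which $-\varepsilon\log h_0\le M+\eta$ has $u_0^2$-mass bounded away from zero. Its volume is therefore at least $c\varepsilon^d$. By (2.1) and (2.2), $-\varepsilon\log P_z\{X(\kappa)\in\Gamma\}\le C\kappa+o(1)$ as $\varepsilon\to0$ and $z\to x$. Apply the Markov property and let $\eta\to0$. Q.E.D.

We shall use flows that slide a fixed profile along the boundary. Suppose that $G=\{z_d>f(\bar z)\}$ locally. Let $w$ be a smooth function of compact support on the closed half space $R^d_+$, with $\int w^2=1$. Let $y(s)$ be a $C^1$ curve in $R^{d-1}$, and put

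$$u_s(z)=\varepsilon^{-d/2}w\Big(\frac{\bar z-y(s)}\varepsilon,\frac{z_d-f(\bar z)}\varepsilon\Big),\qquad V_s(z)=\big(\dot y(s),\ \dot y(s)\cdot\nabla f(\bar z)\big).\tag{3.7}$$

This is a flow, because the volume preserving shear $z\mapsto(\bar z,z_d-f(\bar z))$ turns it into a translation parallel to the boundary. Write

$$f_{y,\varepsilon}(\zeta)=\frac{f(y+\varepsilon\zeta)-f(y)}\varepsilon .$$

If $a$ is frozen at $x$ and $v$ is constant, then $Q_\varepsilon(u_s;v)=q(w,f_{y(s),\varepsilon})$, where

$$q(w,g)=\tfrac12\int_{R^d_+}\big|a(x)\big(\bar\nabla w-\partial_dw\,\nabla g,\ \partial_dw\big)-vw\big|_x^2\tag{3.8}$$

and $\bar\nabla$ is the gradient in the first $d-1$ variables.

**Proof of Theorem 3.1.** Fix $\phi\in H^1$. At a time $t\in(0,T)$ of differentiability, write $x=\phi(t)$, $\beta=\dot\phi(t)$ and $v=b(x)-\beta$. We verify (3.2) and (3.4) for a.e. $t$, with $L(t)=\mu(x,v)$.

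*Step 1: the upper bound.* For a.e. $t$,

$$\beta\cdot\nu=0\quad\text{for all }\nu\in N(x).\tag{3.9}$$

For $\nu\in\hat N(x)$ this holds because $\phi$ lies in $\bar G$ on both sides of $t$. That settles regular points.

The tame points are covered by countably many charts. In one of them we use the chain rule for definable Lipschitz functions [8; Theorem 5.8]: for a.e. $t$, $\frac d{dt}f(\bar\phi(t))=p\cdot\bar\beta$ for every $p$ in the Clarke subdifferential of $f$ at $\bar x$. If $x\in\partial G$, then $\phi_d-f(\bar\phi)$ has a minimum at $t$, so $(p,-1)\cdot\beta=0$. Every element of $N(x)$ is a multiple of such a vector $(p,-1)$. This proves (3.9).

By (3.9) and Theorem 4.1(b), the right side of (3.6) equals $\mu(x,v)$. Thus (3.2) holds.

*Step 2: the lower bound at a regular point.* Take $a(x)=I$. By Theorem 4.1(a) there is $\nu\in\hat N(x)$ with $\mu(x,v)=\frac12|v-\nu|^2$. Let $P^*$ correspond to the drift $b^*=b+\nu-v$, so that $b^*(x)=\beta+\nu$.

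Consider a path $\psi$ from $x$ for which $J(0,\tau)$, computed under $P^*$, is zero. Then $\psi\in H^1$, and (3.6) gives

$$\tfrac12|\dot\psi|_\psi^2-\langle\dot\psi,b^*(\psi)\rangle_\psi+\mu(\psi,b^*(\psi))\le0\quad\text{a.e.}$$

Since $\mu\ge0$, it follows that $|\dot\psi|\le C$. Theorem 4.1(b) gives $\mu(x,\beta+\nu)\ge\frac12|\beta|^2$. Using the lower semicontinuity of $\mu$ and integrating, we find that, uniformly over such $\psi$,

$$\tfrac12\int_0^\tau|\dot\psi-\beta|^2\le\nu\cdot(\psi(\tau)-x)+o(\tau)\le o(\tau).$$

The last inequality uses $\nu\in\hat N(x)$. Hence $\psi(\tau)=x+\tau\beta+o(\tau)$.

Every other path has a neighborhood whose $P^*_z$-probability tends to zero as $\varepsilon\to0$ and $z\to x$. Let $A$ be the event that $X$ stays within $2C\tau$ of $x$ and $|X(\tau)-x-\tau\beta|<\eta\tau$. By tightness, $P_z^*(A)\to1$ for small $\tau$.

The relative entropy $\mathcal H$ of $P_z^*$ with respect to $P_z$ on $[0,\tau]$ satisfies

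$$\varepsilon\mathcal H=\tfrac12E_z^*\int_0^\tau|v-\nu|^2_{X(s)}\,ds\le(\mu(x,v)+\eta)\tau+o(1).$$

The inequality $-\log P_z(A)\le(\mathcal H+\log2)/P_z^*(A)$ now gives (3.4).

*Step 3: a profile at a tame point.* We work in a chart in which $f$ is definable, and extend $f$ to a definable Lipschitz function on $R^{d-1}$. A flow constructed in the chart can be carried back to $G$ at the cost of an $O(\varepsilon)$ change of drift.

For an integer $m$, a rational $\delta>0$, and a polynomial $\pi$ with rational coefficients, consider the definable sets

$$\mathcal A=\{(y,\varepsilon):\varepsilon>0,\ |f_{y,\varepsilon}-\pi|<\delta\text{ on }[-m,m]^{d-1}\},\qquad\mathcal A_0=\{(y,f(y)):(y,0)\in\bar{\mathcal A}\}.$$

Decompose each $\mathcal A_0$ into $C^2$ cells. There are countably many cells in all. We discard the countably many $t$ that are isolated in the preimage under $\phi$ of some cell. At the remaining times, $\beta$ is tangent to every cell that contains $x$.

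We claim that for $\eta>0$ there are a smooth profile $w$ and one of the sets $\mathcal A$ such that

$$x\in\mathcal A_0,\qquad q(w,f_{y,\varepsilon})<\mu(x,v)+\eta\quad\text{for all }(y,\varepsilon)\in\mathcal A.\tag{3.10}$$

Freeze $a$ at $x$. By (2.6) and Lemma 2.1 there are $R$, $\varepsilon_k\to0$, $z_k\to x$, and normalized functions $u_k$ supported in $B(z_k,2R\varepsilon_k)$, with $Q_{\varepsilon_k}(u_k;v)\le\mu(x,v)+\eta/2$. If one of these balls misses the boundary, translate it and $u_k$ downward until it touches.

Shear and rescale as in (3.7), with $y=\bar z_k$. The resulting functions $w_k$ are bounded in $H^1(R^d_+)$ and supported in a fixed bounded set. Along a subsequence, $w_k\to w$ weakly in $H^1$ and strongly in $L^2$, and $g_k=f_{\bar z_k,\varepsilon_k}\to g$ locally uniformly.

Let $g^1,g^2$ be any two members of the definable family $\{f_{y,\varepsilon}\}$. On lines parallel to the axes, $g^1-g^2$ has a bounded number of intervals of monotonicity. Therefore

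$$\int_{[-m,m]^{d-1}}|\nabla g^1-\nabla g^2|\le C_m\sup_{[-m,m]^{d-1}}|g^1-g^2|.\tag{3.11}$$

Hence $\nabla g_k\to\nabla g$ boundedly and in $L^1_{\rm loc}$, and (3.11) remains true with $g^2=g$. Weak lower semicontinuity gives $q(w,g)\le\mu(x,v)+\eta/2$.

Replace $w$ by a smooth normalized function of compact support with $q(w,g)<\mu(x,v)+\eta$. By (3.11) there are $m$ and $\delta$ such that the same inequality holds for every $f_{y,\varepsilon}$ within $2\delta$ of $g$ on $[-m,m]^{d-1}$. Choose $\pi$ within $\delta/2$ of $g$ on this cube. Then $(\bar z_k,\varepsilon_k)\in\mathcal A$ for large $k$, and (3.10) follows.

*Step 4: moving the profile.* The profile was found along one sequence of scales and near one point. We now use it at every small scale and along a curve.

Since $\beta$ is tangent to the cell of $\mathcal A_0$ through $x$, there is a definable $C^1$ curve $\gamma$ in $\mathcal A_0$ with $\gamma(0)=x$ and $\dot\gamma(0)=\beta$. For fixed $s$ and $r>0$, the set

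$$\{\varepsilon:(y,\varepsilon)\in\mathcal A\text{ for some }y\in B(\bar\gamma(s),r)\}$$

is definable and accumulates at zero. It therefore contains all small $\varepsilon$. Selecting an almost nearest point gives a definable map $(s,\varepsilon)\mapsto y_\varepsilon(s)$ such that $(y_\varepsilon(s),\varepsilon)\in\mathcal A$ and $y_\varepsilon(s)\to\bar\gamma(s)$ for each $s\in[0,\tau]$.

Decompose the $(s,\varepsilon)$ rectangle into cells so that, on each open cell, this map is $C^2$ and each coordinate of $\partial_s^2y_\varepsilon$ has constant sign. Apart from finitely many values of $s$, the interval $[0,\tau]$ splits into open intervals over each of which the lowest cell has the form $\{0<\varepsilon<h(s)\}$, with $h$ continuous and positive. On compact subintervals of these, each coordinate of $y_\varepsilon$ is convex or concave for small $\varepsilon$. Pointwise convergence to a $C^1$ function then implies that $y_\varepsilon\to\bar\gamma$ in $C^1$ on every such subinterval $[s_1,s_2]$.

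Use the flow (3.7) with $y=y_\varepsilon$ on $[s_1,s_2]$. By (3.9), $\bar\beta\cdot\nabla f(\bar z)\to\beta_d$ as $\bar z\to\bar x$. So if $\tau$ is small and then $\varepsilon$ is small, $|V_s-\beta|\le\eta$ on the support of $u_s$. By (3.10), (2.7) and (2.8),

$$Q_\varepsilon(u_s;b-V_s)\le\mu(x,v)+C\eta .$$

Apply Lemma 3.3 on finitely many such subintervals, and use (3.1) on the gaps between them. The total length of the gaps may be taken arbitrarily small, and $\gamma$ is Lipschitz. We obtain

$$c_{\tau+\kappa}(x,\gamma(\tau))\le(\mu(x,v)+C\eta)\tau+C\kappa\qquad(\kappa>0).$$

Since $\gamma(\tau)=x+\tau\beta+o(\tau)$ and $\eta$ is arbitrary, (3.4) follows. Q.E.D.

## 4. Properties of the action functional

Let

$$D(x,v)=\tfrac12\min_{\nu\in N(x)}|v-a(x)\nu|_x^2,$$

and define $D^c$ in the same way using $N^c$.

**Theorem 4.1.** *Assume (i) and (ii). For all $x\in\bar G$ and $v\in R^d$ the following hold.*

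*(a) $D^c(x,v)\le\mu(x,v)\le D(x,v)$. In particular, $\mu=D$ at regular points.*

*(b) If $\beta\cdot\nu=0$ for all $\nu\in N(x)$, then $\mu(x,v-\beta)=\frac12|\beta|_x^2-\langle\beta,v\rangle_x+\mu(x,v)$.*

*(c) $\mu(x,v)=0$ if and only if $v\in a(x)N(x)$.*

*(d) If $d=2$, then $\mu(x,v)=D(x,v)$.*

**Proof.** Take $a(x)=I$ and freeze $a$. For a constant vector $e$, expanding the square and integrating by parts gives

$$Q_\varepsilon(u;v)=Q_\varepsilon(u;v-e)+\big(e\cdot v-\tfrac12|e|^2\big)\|u\|^2-\frac\varepsilon2\int_{\partial G}(e\cdot n)u^2.\tag{4.1}$$

*Parts (a) and (b).* For (b), take $e=\beta$. Then $e\cdot n(y)\to0$ as $y\to x$, so the boundary term is negligible by (2.7).

For the lower bound in (a), let $e$ be $v$ minus its projection on $N^c(x)$. Then $(e\cdot n(y))^+\to0$ as $y\to x$, and $e\cdot v-\frac12|e|^2=D^c(x,v)$. Again (4.1) and (2.7) apply.

For the upper bound, take $\nu\in\hat N(x)$, $\eta>0$, and a smooth cutoff $\chi$ equal to one near the origin. Put

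$$u(z)=\chi\Big(\frac{z-x}{\sqrt\varepsilon}\Big)\exp\frac{\nu\cdot(z-x)-\eta|z-x|}\varepsilon .\tag{4.2}$$

For small $\varepsilon$, the exponential is at most $e^{-\eta|z-x|/2\varepsilon}$ on the part of the support lying in $G$. Also $\|u\|^2\ge c\varepsilon^d$. Hence

$$Q_\varepsilon(u;v)\le\big(\tfrac12(|v-\nu|+\eta)^2+o(1)\big)\|u\|^2 .$$

Thus $\mu(y,v)\le\frac12|v-a(y)\nu|_y^2$ for every $y$ and every $\nu\in\hat N(y)$. Lower semicontinuity extends the bound to limiting normals.

*Part (c).* One implication follows from (a), as does the case $x\in G$. Suppose that $x\in\partial G$ and $v\notin N(x)$. There is $\rho>0$ such that $|v-\nu|>\rho$ for all $y$ near $x$ and all $\nu\in\hat N(y)$.

Rescale by $\varepsilon$. We must bound $\|\nabla u-vu\|/\|u\|$ from below on a Lipschitz epigraph $K$, where the condition on normals holds on an arbitrarily large neighborhood of the support of $u$. For $y\in\bar K$ within distance one of that support, let $y^*$ maximize

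$$v\cdot(z-y)-\rho|z-y|^2/2R\qquad\text{over }z\in\bar K,\ |z-y|\le R .$$

If $|y^*-y|<R$, then $v-\rho(y^*-y)/R\in\hat N(y^*)$, which is impossible. Therefore $|y^*-y|=R$ and $v\cdot(y^*-y)\ge\rho R/2$.

Write $\|\cdot\|_{y,r}$ for the norm of $L^2(K\cap B(y,r))$, and put $g(z)=e^{-v\cdot(z-y)}u(z)$. By the Poincaré inequality there is a constant $k$ with

$$\|g-k\|_{y,R+1}\le C_R\|\nabla u-vu\|_{y,CR}.$$

Unit balls centered in $\bar K$ meet $K$ in volume at least $c$. Comparing $g$ with $k$ on the unit balls about $y$ and $y^*$ gives

$$\|u\|_{y,1}\le Ce^{-\rho R/2}\|u\|_{y,R+1}+C_R\|\nabla u-vu\|_{y,CR},$$

where $C$ does not depend on $R$. For other $y$ this inequality is trivial. Squaring and integrating over $y\in K$ yields

$$\|u\|^2\le CR^de^{-\rho R}\|u\|^2+C_R\|\nabla u-vu\|^2 .$$

For large $R$ the first term on the right can be absorbed. Hence $\mu(x,v)>0$.

*Part (d).* Let $x\in\partial G$ and $0<\rho<\operatorname{dist}(v,N(x))$. It suffices to show that $\mu(x,v)\ge\rho^2/2$.

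The unit vectors $n$ with $\operatorname{dist}(v,R_+n)<\rho$ form an open arc $\Gamma$ of length less than $\pi$. For $y$ near $x$, this arc does not meet $\hat N(y)$. Write $G=\{z_2>f(z_1)\}$ locally, and let $n_p=(p,-1)/\sqrt{1+p^2}$. The set $\{p:n_p\in\Gamma\}$ is an open interval.

If this interval is empty or unbounded, the remaining $n_p$ generate a convex cone at distance at least $\rho$ from $v$. That cone contains the normals near $x$. Apply (4.1), with $e$ equal to $v$ minus its projection on the closure of the cone.

Otherwise the interval is $(p_-,p_+)$, and $v=|v|n_{p_0}$ for some $p_0$ in it. The function $f(z_1)-p_0z_1$ has no local minimum near $x_1$, since $n_{p_0}$ would belong to $\hat N$ at such a point. It is therefore nondecreasing to the left of some point $z^0$ and nonincreasing to the right of it. As $f'$ avoids $(p_-,p_+)$, we have $f'\ge p_+$ a.e. on the left and $f'\le p_-$ a.e. on the right.

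Cut $G$ along the line $z_1=z^0$. Apply (4.1) on the left part with $e_+$ and on the right part with $e_-$, where

$$e_\pm=\mp\rho\,(1,p_\pm)/\sqrt{1+p_\pm^2}.$$

On the boundary of each part, including the cut, $e_\pm\cdot n\le0$. Moreover $|e_\pm|=\rho$ and $e_\pm\cdot v=\rho^2$. Adding the two inequalities gives $Q_\varepsilon(u;v)\ge\frac12\rho^2\|u\|^2$. Q.E.D.

By part (a), formula (1.2) holds for $a=I$ in every Lipschitz domain all of whose points are regular. By part (c), the paths of zero action in Theorem 3.1 are exactly the $H^1$ solutions of

$$\dot\phi\in b(\phi)-a(\phi)N(\phi),\qquad\phi(0)=x.$$

Under the hypotheses of that theorem, every zero noise limit is carried by such paths. In particular, it cannot rest at a reentrant corner by balancing the drift against a convex combination of normals that lies outside $N$.

## 5. Lipschitz domains in the plane

In this section $d=2$, and nothing is assumed beyond (i) and (ii). Put $D_0(x)=D(x,b(x))$. At boundary points where the normal exists, put

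$$D_1(x)=\tfrac12\min_{r\ge0}|b(x)-r\,a(x)n(x)|_x^2,$$

and elsewhere put $D_1=D_0$. Then $D_1\ge D_0$. Let $\omega=(2D_1-2D_0)^{1/2}$, and define

$$L(x,\beta)=\tfrac12|\beta|_x^2-\langle\beta,b(x)\rangle_x+D_1(x)-\tfrac12\big[(\omega(x)-|\beta|_x)^+\big]^2.\tag{5.1}$$

**Theorem 5.1.** *Assume (i) and (ii), with $d=2$. Then $X^\varepsilon$ satisfies a large deviations principle in the sense of Theorem 3.1. The action is $\int_0^TL(\phi,\dot\phi)\,dt$ for $H^1$ paths in $\bar G$ starting at $x$, and is infinite otherwise.*

**Comment.** Below the speed $\omega$, formula (5.1) reads $D_0+\omega|\beta|_x-\langle\beta,b\rangle_x$. This is the cost of alternating between rest in small pits of the boundary and motion at speed $\omega$. For example, let $a=I$ and $b=(0,-1)$, and let $f'=\pm1$, each value being taken on a set of positive measure in every interval. Then $f$ has dense local minima, so $D_0=0$, $D_1=1/4$ and $\omega=1/\sqrt2$ almost everywhere on the graph.

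**Proof.** Fix $\phi\in H^1$, and write $x=\phi(t)$, $\beta=\dot\phi(t)$. We verify (3.2) and (3.4) for a.e. $t$. If $x\in G$, they follow from Steps 1 and 2 of section 3.

*Times at which $\beta=0$.* Here $L=D_0(x)$, and (3.2) follows from (3.6) and Theorem 4.1(d).

Choose $x_k\to x$ and $\nu_k\in\hat N(x_k)$ converging to a minimizer in the definition of $D_0(x)$. Apply Lemma 3.3 to the normalized function (4.2) at $x_k$, with $V=0$. Join $x$ to $x_k$ and back by (3.1), each in a short time $\kappa$. Letting $k\to\infty$ and then $\kappa,\eta\to0$ gives

$$c_\tau(x,x)\le\tau D_0(x)\qquad(x\in\bar G,\ \tau>0).\tag{5.2}$$

This implies (3.4).

*Times at which $x\in\partial G$ and $\beta\ne0$.* The derivative of $\phi$ vanishes a.e. on the preimage of a set of zero length. We may therefore assume that $x$ is a Lebesgue point of $n$. Take $x=0$, $a(0)=I$ and $G=\{z_2>f(z_1)\}$ locally, and write $b_0=b(0)$. Then $\beta=\beta_1(1,f'(0))$, and

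$$\int_{-r}^r|f'-f'(0)|=o(r).\tag{5.3}$$

In what follows $D_0$, $D_1$ and $\omega$ are evaluated at $0$.

We first prove (3.4). Let $\theta=|\beta|/\max(|\beta|,\omega)$ and $v=b_0-\beta/\theta$. Theorem 4.1(a) for a half plane provides a smooth profile $w$ such that, for the linear function $g$ of slope $f'(0)$,

$$q(w,g)\le\frac{|\beta|^2}{2\theta^2}-\frac{\beta\cdot b_0}\theta+D_1+\eta .$$

Use the flow (3.7) with $y(s)=s\beta_1/\theta$ for $0\le s\le\theta\tau$. For small $\tau$ and $\varepsilon$,

$$Q_\varepsilon(u_s;b-V_s)\le q(w,g)+\eta+C\int_{-C}^{C}|f'(y(s)+\varepsilon\zeta)-f'(0)|\,d\zeta,$$

where $C$ depends on $w$. By (5.3), the time integral of the last term is $o(\tau)$ when $\varepsilon\le\tau$. The flow ends at $\tau\beta+o(\tau)$.

Precede this flow by a rest of duration $(1-\theta)\tau$, using (5.2). By Lemma 3.3, up to arbitrarily small errors, the total cost divided by $\tau$ is at most

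$$(1-\theta)D_0+\theta D_1+\frac{|\beta|^2}{2\theta}-\beta\cdot b_0=L(0,\beta).$$

This proves (3.4).

For (3.2), fix $\eta>0$ and choose $R$ with $C_0R^{-2}\le\eta$. By Theorem 4.1(d), for $z$ near $0$ and small $\varepsilon$,

$$\lambda_\varepsilon(z,2R\varepsilon;b)\ge D_0-\eta.\tag{5.4}$$

We improve this bound outside a small set. Divide the $z_1$-axis into intervals of length $R\varepsilon$. Call an interval *bad* if the mean of $|f'-f'(0)|$ over the concentric interval of length $5R\varepsilon$ exceeds $\rho$. Let $Z_\varepsilon$ be the set of points within $2R\varepsilon$ of $\partial G$ whose first coordinate lies in a bad interval.

Let $e$ be $b_0$ minus its projection on $R_+n(0)$. Then $e\cdot b_0-\frac12|e|^2=D_1$ and $(e\cdot n)^+\le C|f'-f'(0)|$. Suppose that $z\notin Z_\varepsilon$ and that $u$ is supported in $B(z,2R\varepsilon)$. The Schwarz inequality and the trace embedding of $H^1$ in $L^4$ of the boundary, applied at scale $\varepsilon$, give

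$$\varepsilon\int_{\partial G}(e\cdot n)^+u^2\le C(R\rho)^{1/2}\big(\varepsilon^2\|\nabla u\|^2+\|u\|^2\big).$$

By (4.1) and (2.7), we can fix $\rho$ so small that

$$\lambda_\varepsilon(z,2R\varepsilon;b)\ge D_1-\eta\qquad\text{for }z\notin Z_\varepsilon\text{ near }0.\tag{5.5}$$

Let $U=B(0,2|\beta|\tau)$. By (5.3), the bad intervals that meet the projection of $U$ have total length $o(\tau)$, uniformly for $\varepsilon\le\tau$. The part of $Z_\varepsilon\cap U$ over one interval has diameter at most $CR\varepsilon$. Hence $\{z\cdot\beta/|\beta|:z\in Z_\varepsilon\cap U\}$ is contained in a finite union $I_\varepsilon$ of intervals of total length $o(\tau)$. With $k=\max(|\beta|,\omega)$, put

$$F_\varepsilon(z)=-b_0\cdot z+k\int_0^{z\cdot\beta/|\beta|}\big(1-1_{I_\varepsilon}(r)\big)\,dr .$$

For small $\tau$, the left side of (3.5) is at most $\frac12k^2-D_1+3\eta$ where $z\cdot\beta/|\beta|\notin I_\varepsilon$, by (5.5). Elsewhere it is at most $-D_0+3\eta$, by (5.4). Since $k\ge\omega$, the first bound is the larger. Lemma 3.2 gives

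$$J(t,t+\tau)\ge\tau\big(k|\beta|-\tfrac12k^2-\beta\cdot b_0+D_1-3\eta\big)-o(\tau)=\tau\big(L(0,\beta)-3\eta\big)-o(\tau).$$

Q.E.D.

## 6. Counterexamples and comments

Both examples use a valley that narrows in the direction of the drift. Take $d=3$, $a=I$ and $b=(0,\frac13,-1)$. Let $K=\{z_3>f(z_1,z_2)\}$, where $f$ is Lipschitz, $f\ge|z_1|$, $f(0,z_2)=0$, and $f$ increases in $|z_1|$ at rate at least $\frac12$. Then

$$D(y,b)\ge\tfrac1{18}\qquad\text{for all }y\in\bar K.\tag{6.1}$$

To see this, let $y\in\partial K$ and $\nu\in\hat N(y)$. If $y_1=0$, the $z_2$-axis lies in $\bar K$ and passes through $y$. So $\nu_2=0$ and $|b-\nu|\ge\frac13$. If $y_1\ne0$, the vector $e=(-\operatorname{sgn}y_1,0,-\frac12)$ points into $\bar K$. So $|b-\nu|\ge b\cdot e/|e|=1/\sqrt5>\frac13$. These bounds pass to limiting normals.

Let

$$A(z_2)=\tfrac12\int e^{-2f(z_1,z_2)}\,dz_1,$$

and suppose that $A$ has limits $A_\pm$ at $\pm\infty$, with $A_->A_+$. Take $u=e^{-z_3}h(z_2)$, where $h(r)=(1-|r|/m)^+$. With all integrals in $Q_1$ and $\|\cdot\|$ taken over $K$,

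$$2Q_1(u;b)-\tfrac19\|u\|^2=\int A\,(h')^2-\tfrac13\int A\,(h^2)'\ \longrightarrow\ -\tfrac13(A_--A_+)\qquad(m\to\infty).$$

After a cutoff we obtain a Lipschitz function $u$ of compact support with

$$Q_1(u;b)=\mu_*\|u\|^2,\qquad\mu_*<\tfrac1{18}.\tag{6.2}$$

### 6.1 An action that no reflection cone produces

**Theorem 6.1.** *There is a bounded Lipschitz polyhedron in $R^3$, with a vertex at $0$, that has the following property for $a=I$. There is no set $\Gamma\subset R^3$ such that the action of the path $\phi\equiv0$ equals $\frac T2\operatorname{dist}(b,\Gamma)^2$ for every constant drift $b$.*

**Proof.** Let

$$f=|z_1|+\min(|z_1|,z_2^+),\qquad G=\{|z_1|<1,\ |z_2|<1,\ f<z_3<3\}.$$

Here $K$ is a cone, $A_-=\frac12$ and $A_+=\frac14$. By Theorem 3.1, the action of $\phi\equiv0$ is $T\mu_K(b)$. If $\Gamma$ existed, Theorem 4.1(c) would force its closure to be $N(0)$. We would then have $\mu_K=D(0,\cdot)$, contrary to (6.1) and (6.2). Q.E.D.

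### 6.2 Failure of the large deviations principle

**Theorem 6.2.** *For each $d\ge3$ there are a bounded Lipschitz domain, a constant drift and a starting point for which $X^\varepsilon$, with $a=I$, satisfies no large deviations principle at speed $1/\varepsilon$. For $d=3$ the domain can be chosen regular at all points but one.*

**Proof.** It is enough to treat $d=3$. The other cases follow by taking a product with a cube and using the contraction principle.

Let $g(z_1,z_2)=g_1(|z_1|)g_2(z_2)$. Here $g_1\ge0$ is smooth, nonzero and supported in $(1,2)$, with $|g_1'|\le\frac12$. The function $g_2$ is smooth with values in $[0,1]$, vanishes on $(-\infty,0]$, and equals one on $[1,\infty)$. For $f=|z_1|+g$ we have $A_->A_+$, so there is a function $u$ satisfying (6.2).

Now cut off $g_2$ beyond the support of $u$, so that $g$ has compact support, and let $K$ be the resulting domain. Both (6.1) and (6.2) still hold. Every point of $\bar K$ is regular, so $\mu(y,b)\ge\frac1{18}$ on $\bar K$.

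Put $r_j=e^{-j^2}$, and for a large $j_0$ let

$$f_*(\bar z)=|z_1|+\sum_{j\ge j_0}r_j\,g(\bar z/r_j),\qquad G=\{|z_1|<1,\ |z_2|<1,\ f_*<z_3<3\}.$$

The terms of the sum have disjoint supports. Thus $G$ is Lipschitz, and it is regular except at the origin. Let

$$p_\varepsilon(\delta)=P_0\Big\{\sup_{t\le T}|X^\varepsilon(t)|<\delta\Big\}.$$

*The sequence $\varepsilon_k=r_k$.* On a ball of radius $O(r_k)$ about the origin, $G$ is obtained from $r_kK$ by removing a set of volume $O(r_{k+1}^3)$. The normalized restriction $u_k$ of $u(\cdot/r_k)$ to $G$ therefore satisfies $Q_{\varepsilon_k}(u_k;b)\to\mu_*$. Lemma 3.3 with $V=0$ gives $c_t(0,0)\le t\mu_*$ along this sequence. By Lemma 3.1(b),

$$\liminf_k\varepsilon_k\log p_{\varepsilon_k}(\delta)\ge-T\mu_*\qquad\text{for every }\delta>0.\tag{6.3}$$

*The sequence $\varepsilon_k'=(r_kr_{k+1})^{1/2}$.* We claim that $\mu(0,b)\ge\frac1{18}$ when (2.6) is computed along this sequence.

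Let $R$ be so large that $K$ agrees with the wedge $K_0=\{z_3>|z_1|\}$ outside $\{R^{-1}<|z|<R\}$. In a small ball about the origin the annuli $\{R^{-2}r_j<|z|<R^2r_j\}$ are disjoint. On that ball choose radial cutoffs $\chi_j$ supported in these annuli and equal to one on $\{R^{-1}r_j\le|z|\le Rr_j\}$. Choose them, together with a function $\chi_0$, so that

$$\chi_0^2+\sum_{j\ge j_0}\chi_j^2=1,\qquad|\nabla\chi_0|^2+\sum_{j\ge j_0}|\nabla\chi_j|^2\le\frac C{(|z|\log R)^2}.$$

For $w\in H^1(G)$ supported in the ball we have Hardy's inequality $\int_Gw^2/|z|^2\le C\|\nabla w\|^2$, obtained by flattening the boundary and reflecting. With (2.7) and the computation in Lemma 2.1, it gives

$$Q_\varepsilon(w;b)\ge Q_\varepsilon(\chi_0w;b)+\sum_{j\ge j_0}Q_\varepsilon(\chi_jw;b)-\frac C{(\log R)^2}\big(Q_\varepsilon(w;b)+\|w\|^2\big).$$

Take $\varepsilon=\varepsilon_k'$. We bound the quotient $Q_\varepsilon(\cdot\,;b)/\|\cdot\|^2$ of each piece.

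- The function $\chi_0w$ extends by zero to an element of $H^1(K_0)$. By (4.1) with $e=(0,\frac13,0)$, its quotient is at least $\frac1{18}$.
- For $j\le k$, rescaling by $r_j$ gives a function on $K\cap B(0,R^2)$, with parameter $\varepsilon/r_j\le\varepsilon/r_k\to0$. By Lemma 2.1 and compactness, its quotient is at least $\frac1{18}-o(1)$, uniformly in $j$.
- For $j>k$, the support lies in a ball of radius $R^2r_{k+1}=o(\varepsilon)$. By Hardy's inequality and (2.7), the quotient tends to infinity uniformly in $j$.

Letting $R\to\infty$ proves the claim. By (3.6) and Lemma 3.1(a),

$$\lim_{\delta\downarrow0}\limsup_k\varepsilon_k'\log p_{\varepsilon_k'}(\delta)\le-\tfrac T{18}.\tag{6.4}$$

Under a large deviations principle, the upper and lower limits of $\varepsilon\log p_\varepsilon(\delta)$ would converge to the same value as $\delta\downarrow0$ [9; Theorem 4.1.18]. Since $\mu_*<\frac1{18}$, this contradicts (6.3) and (6.4). Q.E.D.

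### 6.3 Comments

In dimension four, the effect in Theorem 6.1 changes the cost of travel as well as the cost of rest. Take the cone $K\times R$, where $K$ is the cone of that theorem, and the drift $(0,\frac13,-1,0)$. Motion along the edge at speed $s$ costs $\frac12s^2+\mu_K(b)$ per unit time. At the best speed this is $(2\mu_K(b))^{1/2}$ per unit length, which lies strictly between $0$ and $\frac13$. Formula (1.2) with the limiting normal cone would give $\frac13$.

The proofs use nondegeneracy and conormal reflection through the form (2.3). In convex sets, [12] also covers normal reflection with anisotropic noise, certain degenerate covariances, and projected stochastic approximation algorithms. We make no claim about those models in nonconvex domains.
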